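# The Rank of the Gradient Matrix Decides Whether Gradient Covariance Suffices to Generalize as SGD in the Worst Case

Claude

*Autonomous unpublished manuscript*

## Abstract

Wu et al. (2020) argued that gradient descent generalizes as SGD once it is given noise with the covariance of SGD, whatever the class of that noise. We determine when this holds in the dimension-free worst case. We consider smooth convex population risks with a bounded minimizer and bounded gradient noise. Individual losses may be nonconvex. The answer depends on the rank $r$ of the matrix of the $n$ per-example gradients.

If $r=o(n)$, their Gaussian multiplicative SGD, stopped early, has excess risk $O((r/n)^{1/4})$. The covariance is essential here: even at rank four, every method that sees only the training loss and its gradient has constant excess risk on some problem. If $r=\Omega(n)$, the same failure affects every method that also sees the exact gradient covariance, while SGD still learns at a polynomial rate. Both lower bounds assume that the number and norms of the queries are bounded independently of the dimension.

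For losses of constant smoothness, unrestricted rank and polynomial query bounds, the best rate attainable from the mean and covariance is $\Theta(1/\log^2 n)$. We prove analogous bounds for stationary points of nonconvex risks.

## 1. Introduction

Stochastic gradient descent (SGD) often generalizes better than gradient descent (GD), and the difference is usually credited to gradient noise. Wu et al. (2020) wrote this noise as the product of the *gradient matrix* and a *sampling noise*. Changing the law of the sampling noise gives their multiplicative SGD (MSGD). From a theorem on online least squares and experiments on neural networks, they concluded that the class of the noise matters little once its covariance is right. They also conjectured that the gradient matrix carries the key information. Their conclusion, which underlies the use of Gaussian models of SGD, leads to a question:

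*Do the mean and covariance of the gradients contain enough information to generalize as SGD?*

Three lines of work bear on it.

**Covariance and noise class.** Covariance-shaped noise improves large batch training in experiments (Zhu et al., 2019; Wen et al., 2019). On a fixed regular problem, small learning rate limits depend on the noise only through its covariance (Li et al., 2017; Cheng et al., 2020; Li et al., 2022). Rare transitions between minima depend on more (Şimşekli et al., 2019; Azizian et al., 2024). These results describe particular dynamics. They do not say what can be learned from the covariance.

**Full-batch lower bounds.** For nonsmooth convex losses, GD needs $\Omega(\varepsilon^{-4})$ iterations to reach excess risk $\varepsilon$ (Amir et al., 2021a), and so does every full-batch method (Amir et al., 2021b). Later work reduced the dimension needed for GD to overfit (Schliserman et al., 2025; Livni, 2024; Burla & Livni, 2026). When only the population risk is convex, Kale et al. (2021) proved that GD has excess risk $\tilde\Omega(n^{-5/12})$ for every step size and horizon. Amir et al. (2021b) discuss MSGD and note that its noise requires access to individual examples, which their oracle does not provide.

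**Stability through noise.** Stability in total variation implies generalization (Bassily et al., 2016). Subsampling is one source of stability (Blanc, 2023). Another is Gaussian noise fitted to the empirical variance or covariance (Feldman & Steinke, 2018; Brown et al., 2021). Our upper bound uses these ideas.

**Contributions.** We assume a smooth population risk and bounded gradient noise. The lower bounds concern algorithms whose query count and query norms are bounded independently of the dimension. For a convex population risk with a bounded minimizer, we obtain the following.

1. Early-stopped Gaussian MSGD with the covariance of batch size $b$ obeys the same risk bound as SGD with batch size $b+3r$. Here $r$ is the rank of the gradient matrix (Theorem 1).
2. Every algorithm that sees only the training loss, its gradient and the gradient covariance has worst-case excess risk $\Omega(r/n)$, for $r\ge16$ (Theorem 2). Such algorithms can therefore learn if and only if $r=o(n)$. At full rank, with polynomial query bounds, they need exponentially more samples than SGD even for losses of constant smoothness.
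3. Without the covariance, learning is impossible already at rank four (Theorem 3).
4. At full rank the failure extends to all sampling noises with polynomially bounded marginal densities and first moments, under any fixed schedule of step sizes and momentum (Theorem 4).

## 2. The gradient noise and its first two moments

Let $z_1,\dots,z_n$ be i.i.d. examples, with $n\ge2$. Let $\ell(\theta;z)$ be continuously differentiable in $\theta\in\mathbb R^d$. The population risk is $F=\mathbb E\,\ell(\cdot;z)$, with $\nabla F=\mathbb E\nabla\ell(\cdot;z)$. The training loss is $L=\frac1n\sum_i\ell(\cdot;z_i)$. The gradient matrix and gradient covariance are
$$\nabla\mathcal L(\theta)=\big(\nabla\ell(\theta;z_1),\dots,\nabla\ell(\theta;z_n)\big),\qquad \Sigma(\theta)=\tfrac1n\nabla\mathcal L\,\nabla\mathcal L^T-\nabla L\,\nabla L^T .$$
A function is $\beta$-smooth if its gradient is $\beta$-Lipschitz. The letters $c,C$ denote positive absolute constants.

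**Problems.** We always assume
$$F\text{ is 1-smooth},\qquad \|\nabla\ell(\theta;z)-\nabla F(\theta)\|\le1\quad\text{for all }\theta,z. \tag{$\mathcal A$}$$

- In a *convex problem*, $F$ is convex and has a minimizer $\theta_*$ with $\|\theta_*\|\le1$. We set $\operatorname{err}(\theta)=F(\theta)-F(\theta_*)$.
- In a *nonconvex problem*, $F(0)-\inf F\le1$. We set $\operatorname{err}(\theta)=\|\nabla F(\theta)\|^2$.

Individual losses need not be convex in either case. A problem *has rank $r$* if
$$\mathbb E\max_\theta\operatorname{rank}\nabla\mathcal L(\theta)\le r.$$
Every problem has rank $n$. The span of the gradients may vary freely with $\theta$, so low rank does not confine training to a low-dimensional space.

### 2.1 Multiplicative SGD

Starting from $\theta_0=0$, MSGD performs
$$\theta_{t+1}=\theta_t-\eta\,\nabla\mathcal L(\theta_t)\,\mathcal W_t .$$
The sampling vectors $\mathcal W_t\in\mathbb R^n$ are i.i.d. and independent of the data. Mini-batch SGD and Bernoulli sampling with batch size $b\ge1$ use vectors with at most $b$ nonzero entries on average. The two Gaussian choices of Wu et al. (2020) are
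$$\mathcal W_{\rm Cov}=\tfrac1n\mathbb 1+\tfrac1{\sqrt{bn}}\big(I-\tfrac1n\mathbb 1\mathbb 1^T\big)\epsilon,\qquad \mathcal W_{\rm Fisher}=\tfrac1n\mathbb 1+\tfrac1{\sqrt{bn}}\epsilon,$$
where $\epsilon\sim\mathcal N(0,I)$. All four choices satisfy
$$\mathbb E\mathcal W=\tfrac1n\mathbb 1,\qquad \operatorname{Var}\mathcal W\preceq\tfrac1nI. \tag{1}$$

### 2.2 Second-moment algorithms

A *second-moment algorithm* chooses points $\theta$ adaptively, possibly at random, and receives the exact values of $L(\theta)$, $\nabla L(\theta)$ and $\Sigma(\theta)$. Its last point is its output. It has *budget* $M\in\mathbb N$ if it always chooses at most $M$ points, each of norm at most $M$. It may know $n$ and $d$, and its computation is unrestricted. A *mean-only algorithm* does not receive $\Sigma$.

The stochastic gradients of MSGD-Cov and MSGD-Fisher have laws
$$\mathcal N(\nabla L,\Sigma/b)\quad\text{and}\quad\mathcal N\big(\nabla L,(\Sigma+\nabla L\nabla L^T)/b\big).$$
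Any optimizer driven by such gradients is therefore a second-moment algorithm, including momentum and Adam. So are Langevin dynamics, diagonal approximations of the SGD noise, and preconditioning by the empirical Fisher matrix. Each has budget $M$ if it is stopped before exceeding the two limits.

## 3. Theoretical study

All proofs are in Appendix A.

### 3.1 Gaussian noise at low rank

**Theorem 1.** *Consider a convex or nonconvex problem of rank $r$, in any dimension. Run MSGD with one of the following:*

- *any sampling vector satisfying (1), in which case let $p=\mathbb E|\operatorname{supp}\mathcal W|/n$;*
- *$\mathcal W_{\rm Cov}$ or $\mathcal W_{\rm Fisher}$, in which case let $p=(b+3r)/n$.*

*Suppose $p\le1$. Take $T=\lfloor p^{-1/2}\rfloor$ and $\eta=1/(8\sqrt T)$, and draw $\hat\theta$ uniformly from $\theta_0,\dots,\theta_{T-1}$. Then*
$$\mathbb E\operatorname{err}(\hat\theta)\le60\,p^{1/4}.$$

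In particular, SGD with $b=1$ has error $O(n^{-1/4})$ at every rank. No smoothness constant of the individual losses enters the bound.

The two cases hold for different reasons. A sparse sampling vector usually omits a given example. A Gaussian vector uses every example, but the noise from the others hides its contribution, to an extent measured by its leverage score. These scores sum to at most twice the rank.

### 3.2 The limit of the covariance

**Theorem 2.** *Let $16\le r\le n\le M$ and $2\le\beta\le M$. There is a dimension $d\le M^C$ with the following property. For every second-moment algorithm with budget $M$, there is a convex problem in $\mathbb R^d$ of rank $r$, with 1-Lipschitz and $\beta$-smooth losses, on which its output satisfies*
$$\operatorname{err}(\hat\theta)\ge c\,\frac rn\Big(\frac{\log\beta}{\log M}\Big)^2$$
*with probability at least $3/4$. The same statement holds for nonconvex problems with the bound*
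$$\operatorname{err}(\hat\theta)\ge c\Big(\frac rn\Big)^2\frac{\log\beta}{\log M}.$$

Taking $\beta=M$ removes the logarithms. Together with Theorem 1, this gives an exact criterion.

**Corollary 1.** *Fix ranks $1\le r(n)\le n$ and any budgets $M(n)\ge n$. Second-moment algorithms with these budgets can achieve expected error tending to zero, uniformly over convex problems of rank $r(n)$ in all dimensions, if and only if $r(n)=o(n)$. When this condition holds, Gaussian MSGD achieves it.*

At full rank the logarithms in Theorem 2 are sharp.

**Proposition 1.** *Suppose $n\ge16$ and the losses are $\beta$-smooth, with $2\le\beta\le n$. Mean-only algorithms with budget $n$ achieve expected error at most $C(\log\beta/\log n)^2$ on convex problems and $C\log\beta/\log n$ on nonconvex problems.*

Thus, with constant smoothness, unrestricted rank and a polynomial budget, second-moment algorithms need $\exp(\Theta(\varepsilon^{-1/2}))$ samples to reach excess risk $\varepsilon$. By Theorem 1, SGD needs only $O(\varepsilon^{-4})$.

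**The construction.** The population risk is a chain whose coordinates must be discovered in order. Each example attaches its own *tag* vector to the first direction of descent.

A point containing all the training tags identifies the training set. Near such points, the training losses tilt the next direction slightly toward a code for that set. The tilt grows by a factor $\beta$ at each link. After $O(\log M/\log\beta)$ links it is large enough for the training losses to cut the chain. Unseen examples compensate, so the population risk stays exactly the same.

To escape, an algorithm would have to cancel a training tag while keeping the descent direction. SGD does this automatically. The covariance reveals the span of the centered tags, but it is invariant under rotations inside that span. It therefore does not reveal which combination cancels a given tag.

The chains are adapted from Nesterov (2004) and Carmon et al. (2020), and the random embedding follows Woodworth & Srebro (2016). Nearly orthogonal codes were used by Feldman (2016). Storing the sample in the iterate appears in Schliserman et al. (2025) and Livni (2024). The rotational ambiguity of a covariance is familiar from factor analysis.

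### 3.3 Mean vs. covariance

**Theorem 3.** *Let $16\le n\le M$. There is a dimension $d$ such that, for every mean-only algorithm with budget $M$, some convex problem in $\mathbb R^d$ of rank $4$ gives $\operatorname{err}(\hat\theta)\ge c$ with probability at least $3/4$. The same holds for nonconvex problems.*

These losses are 1-Lipschitz and smooth, but we claim no polynomial bound on their smoothness constant or on $d$. On the same problems, Gaussian MSGD with $b=1$ has error $O(n^{-1/4})$. Here the noise proposed by Wu et al. (2020) turns a method that does not learn into one that does.

### 3.4 Other continuous sampling noises

A *linear scheme* has the form
$$\theta_t=-\sum_{k<t}a_{t,k}\nabla\mathcal L(\theta_k)\mathcal W_k$$
with deterministic real coefficients. This covers step size schedules, momentum, weight decay and iterate averaging.

**Theorem 4.** *Let $16\le n\le M$ and $2\le\beta\le M$. There is one convex problem, in dimension at most $M^C$ and with 1-Lipschitz, $\beta$-smooth losses, for which the following holds. Take any linear scheme and any sampling vector such that $\mathbb E|\mathbb 1^T\mathcal W|\le M$ and each coordinate has a density bounded by $M$. With probability at least $3/4$,*
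$$\operatorname{err}(\theta_t)\ge c\,(\log\beta/\log M)^2$$
*for every $t\le M$ before the first exit from the ball of radius $M$. The same holds for a nonconvex problem with the bound $c\log\beta/\log M$.*

For example, with $M=n^{10}$ the theorem applies to the SGD sampling vector plus independent $\mathcal N(0,n^{-20}I)$ noise.

## 4. Discussion

**The role of the gradient matrix.** Wu et al. (2020) conjectured that this matrix is central to regularization by noise. Corollary 1 gives one precise sense in which it is. At rank $o(n)$, Gaussian noise can stand in for subsampling. At rank proportional to $n$, no use of the covariance within a dimension-free budget can do so in the worst case.

**Scope.** The hard losses are constructed, individually nonconvex and high-dimensional. Their Hessians are not claimed to be Lipschitz. We make no claim about particular neural networks. There is no conflict with the theorem of Wu et al. (2020), which uses quadratic losses and fresh batches, or with stability bounds for smooth convex losses (Hardt et al., 2016). Theorem 1 uses exact rank and a short horizon.

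**What remains open.** For convex problems and $r\ge16$, we place the optimal error between $c\,r/n$ and $C(r/n)^{1/4}$, and we do not determine the exponent. Third moments break the symmetry behind Theorem 2. We do not know whether some fixed number of moments always suffices.

## 5. Conclusion

For smooth convex population risks with bounded gradient noise, and within dimension-free budgets, three kinds of access to the data are strictly ordered in the worst case. The mean gradient does not suffice even at constant rank. The mean and covariance suffice exactly when the rank is $o(n)$. Sparse sampling suffices at every rank.

## A. Proofs of the main results

### A.1 Proof of Theorem 1

Let $P(\theta)$ be the law of $\nabla\mathcal L(\theta)\mathcal W$ given the sample.

**Lemma 1.** *There are laws $P_i(\theta)$, not depending on $z_i$, such that*
$$\mathbb E\sup_\theta\frac1n\sum_i\operatorname{TV}\big(P(\theta),P_i(\theta)\big)\le p.$$

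*Proof.* In the first case of the theorem, obtain $P_i$ by setting the $i$-th weight to zero. The distance is at most $\mathbb P(\mathcal W_i\ne0)$.

For the Gaussian cases, suppose $J=J'+aa^T$ with $J'\succeq0$, and let $\nu=a^TJ^\dagger a\in[0,1]$. We claim that, for $\kappa\ge0$,
$$\operatorname{TV}\Big(\mathcal N\big(\mu+\kappa a,\tfrac J{bn}\big),\,\mathcal N\big(\mu,\tfrac{J'}{bn}\big)\Big)\le\tfrac12\kappa\sqrt{bn\nu}+\nu. \tag{2}$$
After whitening on the range of $J$, the two laws differ in only one independent coordinate. There they are $\mathcal N(\kappa\sqrt{bn\nu},1)$ and $\mathcal N(0,1-\nu)$. The change of mean costs at most the first term of (2). For $\nu<1$, the density of $\mathcal N(0,1)$ is at least $\sqrt{1-\nu}$ times that of $\mathcal N(0,1-\nu)$. So the change of variance costs at most $1-\sqrt{1-\nu}\le\nu$. For $\nu=1$ the claim is trivial.

Write $G_i=\nabla\ell(\theta;z_i)$. Let $\bar G$ be their mean and $\bar G_{-i}$ the mean without $G_i$.

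- For MSGD-Fisher, take $J=\sum_jG_jG_j^T$, $a_i=G_i$ and $\kappa=1/n$. Then $\sum_ia_ia_i^T=J$.
- For MSGD-Cov, take $J=\sum_j(G_j-\bar G)(G_j-\bar G)^T$, $a_i=\sqrt{(n-1)/n}\,(G_i-\bar G_{-i})$ and $\kappa=1/\sqrt{n(n-1)}$. Then $J-a_ia_i^T$ is the centered scatter matrix of the other gradients, $\bar G-\kappa a_i=\bar G_{-i}$, and $\sum_ia_ia_i^T=\frac n{n-1}J$.

In both cases $P=\mathcal N(\bar G,J/(bn))$, and the law
$$P_i=\mathcal N\big(\bar G-\kappa a_i,\,(J-a_ia_i^T)/(bn)\big)$$
does not involve $z_i$. Moreover $\sum_i\nu_i\le2\operatorname{rank}\nabla\mathcal L(\theta)$ and $\kappa^2bn\le2b/n$. The right side of (2) is therefore at most $\frac54\nu_i+\frac b{2n}$. Averaging over $i$ proves the lemma. ∎

**The gradient error.** Let $\zeta_i=\nabla\ell(\cdot;z_i)-\nabla F$ and $\bar\zeta=\nabla L-\nabla F$. By $(\mathcal A)$,
$$\|\bar\zeta\|^2\le\frac1n+\frac1n\sum_i\phi_i,\qquad \phi_i=\Big\langle\zeta_i,\frac1n\sum_{j\ne i}\zeta_j\Big\rangle\in[-1,1].$$
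Let $\theta_t^{(i)}$ be the iteration driven by $P_i$. The example $z_i$ is independent of this iteration and the other examples, so $\mathbb E\phi_i(\theta^{(i)}_t)=0$.

Couple $\theta^{(i)}$ with $\theta$ maximally at each step until they first differ. Then
$$\mathbb E\phi_i(\theta_t)\le2\,\mathbb P\big(\theta_t\ne\theta_t^{(i)}\big)\le2\sum_{k<t}\mathbb E\operatorname{TV}\big(P(\theta_k),P_i(\theta_k)\big).$$

We also have $p\ge1/(2n)$. This is immediate in the Gaussian case. In the other case, Cauchy–Schwarz and (1) give $\mathbb P(\mathcal W_i\ne0)\ge1/(n+1)$. Hence, for $t<T$, Lemma 1 yields
$$\mathbb E\|\bar\zeta(\theta_t)\|^2\le\frac1n+2tp\le2Tp\le\frac2T. \tag{3}$$

Given the sample and $\theta_t$, the stochastic gradient has mean $\nabla F+\bar\zeta$. By (1), its second moment is at most
$$\|\nabla L\|^2+\frac1n\sum_i\|G_i\|^2\le4\|\nabla F\|^2+4 .$$

**Nonconvex problems.** Smoothness, (3) and $\eta\le1/8$ give
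$$\mathbb EF(\theta_{t+1})\le\mathbb EF(\theta_t)-\frac\eta4\,\mathbb E\operatorname{err}(\theta_t)+\frac\eta T+2\eta^2 .$$
Summing over $t$ gives $\mathbb E\operatorname{err}(\hat\theta)\le\frac4{\eta T}+\frac4T+8\eta\le37/\sqrt T$.

**Convex problems.** Let $B_t^2=\mathbb E\|\theta_t-\theta_*\|^2$. Convexity, the inequality $\|\nabla F\|^2\le2\operatorname{err}$, and (3) give
$$B_{t+1}^2\le B_t^2-\eta\,\mathbb E\operatorname{err}(\theta_t)+\frac{\sqrt2\,B_t}{4T}+\frac1{16T}.$$
By induction $B_t^2\le1+t/T\le2$, and the last two terms total at most $1/T$. Summing gives $\mathbb E\operatorname{err}(\hat\theta)\le2/(\eta T)=16/\sqrt T$.

Since $T\ge p^{-1/2}/2$, both bounds are at most $60p^{1/4}$. ∎

### A.2 The population risks

For $K\ge2$, put $\lambda=1/(4\sqrt K)$ and $\rho=\lambda/(8K)$. A *chain* is a function $f(s)=g(s)-hs_1$ on $\mathbb R^{K+1}$, with $0<h\le1$, such that:

- $g$ is 1-smooth and 1-Lipschitz;
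- $g=0$ on the ball $\|s\|\le\rho$;
- $\partial_kg$ depends only on $s_{k-1},s_k,s_{k+1}$.

Since $\nabla g(0)=0$, these properties imply
$$|\partial_kg(s)|^2\le s_{k-1}^2+s_k^2+s_{k+1}^2, \tag{4}$$
where missing coordinates are zero.

**Lemma 2.** *There is a convex chain with a minimizer in the unit ball such that $f(s)-\min f\ge c/K^2$ whenever $|s_{K+1}|\le\rho$. There is also a chain with $f(0)-\inf f\le1$ such that $\|\nabla f(s)\|^2\ge c/K$ whenever $|s_{K+1}|\le\rho$.*

*Proof.* **The convex chain.** Define $\psi(0)=0$ and $\psi'(u)=\operatorname{sign}(u)\min\{(|u|-2\rho)_+,2\lambda\}$. Set
$$g(s)=\frac14\Big[\psi(s_1)+\sum_{k=1}^K\psi(s_k-s_{k+1})\Big],\qquad h=\frac\lambda4 .$$
The linear map from $s$ to the arguments of $\psi$ has norm at most 2, and $|\partial_kg|\le\lambda$. So $f$ is a convex chain. It is minimized when all coordinates equal $\lambda+2\rho$, which is a point of the unit ball.

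Suppose $|s_{K+1}|\le\rho$. If $s_1\le\lambda/2+2\rho$, then $\psi(s_1)-\lambda s_1$ exceeds its minimum by at least $\lambda^2/8$. Otherwise $s_1-s_{K+1}\ge\lambda/2$, and Jensen's inequality gives
$$\sum_k\psi(s_k-s_{k+1})\ge K\psi\Big(\frac\lambda{2K}\Big)=\frac{\lambda^2}{32K}.$$
In both cases $f(s)-\min f\ge2^{-11}K^{-2}$.

**The nonconvex chain.** Fix nondecreasing $C^\infty$ functions $\Psi$ and $\Phi$ as follows. Let $\Psi=0$ on $(-\infty,\frac12]$ and $\Psi=1$ on $[1,\infty)$. Let $0\le\Phi\le4$, with $\Phi(u)=2+u$ on $[-1,1]$ and $\Phi'=0$ outside $[-3,3]$. Put
$$f_0(s)=2-\Phi(s_1)+\sum_{k=1}^K\big[\Psi(-s_k)\Phi(-s_{k+1})-\Psi(s_k)\Phi(s_{k+1})\big].$$
Its partial derivatives are bounded by an absolute constant. So is the norm of its tridiagonal Hessian. Also $f_0(s)=-s_1$ for $\|s\|\le\frac12$, and $f_0\ge-4K-2$. For a large absolute constant $B$, the function $f(s)=\lambda^2f_0(s/\lambda)/B$ is therefore a chain with $h=\lambda/B$ and $f(0)-\inf f\le1$.

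Every term in every partial derivative of $f_0$ is nonpositive. At the first index $k$ with $|s_k|\le1$, one of the terms of $\partial_kf_0$ equals $-1$. Hence $\|\nabla f(s)\|\ge\lambda/B$ whenever $|s_{K+1}|\le\lambda$. ∎

### A.3 The losses

We use the dimension-free extension theorem of Wells (1973). See Azagra et al. (2018), Section 1 and Theorem 3.4.

**Extension theorem.** *Let values $\varphi(x)$ and vectors $G(x)$ be given on an arbitrary subset of a Euclidean space. Suppose that, for all $x,y$ in this subset,*
$$|\varphi(x)-\varphi(y)-\langle G(y),x-y\rangle|\le\Lambda\|x-y\|^2,\qquad\|G(x)-G(y)\|\le\Lambda\|x-y\|.$$
*Then some $C\Lambda$-smooth function on the whole space has these values and gradients.*

Fix a chain $f$ and $\beta\ge2$. Put $\alpha_k=\beta^{k-K}$ for $k\le K$, and
$$\alpha=\alpha_1,\qquad\gamma=\alpha\rho/100.$$
Suppose we are given:

- tags $\tau_1,\dots,\tau_N$ in the unit ball of a Euclidean space $X$, with $\sum_j\tau_j=0$;
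- a family $\mathcal S$ of subsets of $[N]$, each of size at most $N/2$;
- unit vectors $c_S\in\mathbb R^D$, for $S\in\mathcal S$, with $|\langle c_S,c_{S'}\rangle|\le\frac12$ for $S\ne S'$;
- nonempty sets $X_S\subset[-1/\alpha,1/\alpha]\times X$ such that
$$\|x-x'\|\ge\alpha|v|\quad\text{whenever }(v,x)\in X_S,\ (v',x')\in X_{S'},\ S\ne S'. \tag{5}$$

The parameter space is the orthogonal sum $\mathbb R^{K+1}\oplus X\oplus(\mathbb R^D)^K$. Write $s=s(\theta)$ for the first component and $e_k$ for its basis vectors. Let $c_S^{(k)}$ be $c_S$ placed in the $k$-th copy of $\mathbb R^D$. The tilted directions
$$u_k^S=e_k+\alpha_kc_S^{(k)},\qquad k\le K,$$
are mutually orthogonal. Let $A_S$ be the linear map into $\mathbb R^{K+1}$ with rows $a_k=u^S_k/(1+\alpha_k^2)$ for $k\le K$ and $a_{K+1}=0$. Then $\|A_S\|\le1$.

The *core* of $S$ consists of the points
$$\theta=ve_1+x+\sum_{k\le K}w_ku_k^S,\qquad(v,x)\in X_S,\quad w\in\mathbb R^K. \tag{6}$$
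The *tube* $\mathcal T_S$ is the open $\gamma$-neighborhood of the core. Every point of a tube has $|s_{K+1}|<\rho$, so Lemma 2 applies there.

**Lemma 3.** *There are functions $\ell_1,\dots,\ell_N$ and an absolute constant $C_0\ge1$ such that:*

1. *$\frac1N\sum_j\ell_j(\theta)=f(s)$ everywhere;*
2. *each $\ell_j$ is $C_0$-Lipschitz and $C_0\beta$-smooth;*
3. *at each point, their gradients span at most $2+\dim X$ dimensions;*
4. *for $j\in S$ and $\theta\in\mathcal T_S$,*
$$\ell_j(\theta)=g(A_S\theta)-h\langle e_1+\tau_j,\theta\rangle. \tag{7}$$

*Proof.* Let $\Delta_S(\theta)=g(A_S\theta)-g(s)$. This function is 2-smooth and 2-Lipschitz. We show that it is small at points of $\mathcal T_S$ close to another tube, and then extend it.

**Bounds on the core.** For $\theta$ as in (6), put $\sigma=A_S\theta$ and
$$R^2=\alpha^2v^2+\sum_k\alpha_k^2w_k^2 .$$
With $w_{K+1}=0$, we have $s=w+ve_1$ and $\sigma=w+ve_1/(1+\alpha^2)$. Hence
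$$\|s\|,\|\sigma\|\le\sqrt2R/\alpha,\qquad\|s-\sigma\|\le\alpha^2|v|\le\alpha\min\{R,1\}.$$
Since $\|\nabla g(u)\|\le\min\{\|u\|,1\}$, it follows that
$$|\Delta_S(\theta)|\le\min\{\sqrt2R^2,\alpha\}.$$

For the gradient, write
$$\nabla\Delta_S(\theta)=A_S^T\big(\nabla g(\sigma)-\nabla g(s)\big)+\sum_{k\le K+1}\partial_kg(s)\,(a_k-e_k).$$
The vectors $a_k-e_k$ are orthogonal and have norms at most $\alpha_k$, where we set $\alpha_{K+1}=1$. By (4) and $s_{K+1}=0$, the squared norm of the sum is at most
$$3\beta^2\sum_{k\le K}\alpha_k^2s_k^2\le6\beta^2R^2.$$
Therefore $\|\nabla\Delta_S(\theta)\|\le R+\sqrt6\beta R\le3\beta R$.

The distance from $c_S$ to the line through any other code is at least $\sqrt3/2$. Together with (5), this shows that $\theta$ is at distance at least $R/2$ from every other core.

**Bounds on the tube.** Define the 1-Lipschitz function
$$\delta_S(\vartheta)=\min\Big\{\frac1\beta,\ \operatorname{dist}\Big(\vartheta,\bigcup_{S'\ne S}\mathcal T_{S'}\Big)\Big\}.$$
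We claim that every $\vartheta\in\mathcal T_S$ satisfies
$$|\Delta_S(\vartheta)|\le9\beta\,\delta_S(\vartheta)^2,\qquad\|\nabla\Delta_S(\vartheta)\|\le12\beta\,\delta_S(\vartheta). \tag{8}$$
Choose a core point $\theta$ within distance $\gamma$ of $\vartheta$, and let $R$ be as above.

If $R<\alpha\rho/4$, then $s(\vartheta)$ and $A_S\vartheta$ lie in the open ball of radius $\rho$. Both left sides of (8) vanish.

Otherwise $\gamma\le R/25$. The distance from $\vartheta$ to the other tubes is then at least $R/2-2\gamma\ge R/3$. Smoothness gives
$$|\Delta_S(\vartheta)|\le\sqrt2R^2+3\beta R\gamma+\gamma^2\le\beta R^2,\qquad\|\nabla\Delta_S(\vartheta)\|\le4\beta R.$$
This proves (8) when $\delta_S(\vartheta)<1/\beta$. When $\delta_S(\vartheta)=1/\beta$, use $|\Delta_S(\vartheta)|\le\alpha+2\gamma\le2/\beta$ and $\|\nabla\Delta_S\|\le2$ instead.

**Extension.** Let
$$Z_S=\{\theta':\operatorname{dist}(\theta',\mathcal T_S)\ge\delta_S(\theta')\}.$$
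This set contains all the other tubes. The complements of the sets $Z_S$ are pairwise disjoint, because a point outside $Z_S$ is strictly closer to $\mathcal T_S$ than to any other tube.

Prescribe the values and gradients of $\Delta_S$ on $\mathcal T_S$, and zero values and gradients on $Z_S$. For $\vartheta\in\mathcal T_S$ and $\theta'\in Z_S$,
$$\delta_S(\vartheta)\le\delta_S(\theta')+\|\vartheta-\theta'\|\le2\|\vartheta-\theta'\|.$$
By (8), the two prescriptions agree on their overlap and satisfy the hypotheses of the extension theorem with $\Lambda=60\beta$. Let $H_S$ be a $C\beta$-smooth extension. Every point outside $Z_S$ is within $1/\beta$ of $\mathcal T_S$, so $\|\nabla H_S\|\le2+C$ everywhere.

**Assembly.** Let $\omega_S(j)=1$ for $j\in S$ and $\omega_S(j)=-|S|/(N-|S|)$ otherwise. These weights lie in $[-1,1]$ and sum to zero over $j$. Define
$$\ell_j(\theta)=f(s)-h\langle\tau_j,\theta\rangle+\sum_{S\in\mathcal S}\omega_S(j)H_S(\theta).$$
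Properties 1 and 4 follow directly. At each point at most one $\nabla H_S$ is nonzero, which gives property 3 and the Lipschitz bound. In a difference of two gradients, at most two terms of the sum contribute. This gives the smoothness bound. ∎

### A.4 Proof of Theorem 2

**Parameters.** Take $N=M^4$ and $K=1+\lceil12\log M/\log\beta\rceil$. Then
$$M^{-13}\le\alpha\le M^{-12},\qquad K\le14\log M/\log\beta.$$
Let $\mathcal S$ consist of the nonempty subsets of $[N]$ of size at most $n$, so that $|\mathcal S|\le N^n$.

The codes $c_S$ exist with $D=\lceil17n\ln N\rceil$. Indeed, two independent normalized sign vectors violate the inner product condition with probability at most $2e^{-D/8}$, and a union bound applies.

Let $X=\mathbb R^N$ have standard basis $\mathsf e_j$, and put $\tau_j=\mathsf e_j-\mathbb 1/N$. Let $X_S$ consist of the pairs
$$v=\sum_{j\in S}y_j,\qquad x=\sum_{j\in S}y_j\tau_j$$
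for which
$$|v|\le1/\alpha,\qquad|y_j|\ge4\alpha|v|\quad\text{for all }j\in S. \tag{9}$$

To verify (5), extend $y$ and $y'$ by zero. Their difference has at most $2n$ nonzero entries, so
$$\|x-x'\|^2=\|y-y'\|^2-(v-v')^2/N\ge\|y-y'\|^2/4 .$$
It suffices to show $\|y-y'\|\ge2\alpha|v|$. There are three cases.

- If $S\not\subset S'$, use a coordinate in $S\setminus S'$.
- If $S\subsetneq S'$ and $|v'|\ge|v|/2$, use a coordinate in $S'\setminus S$.
- Otherwise $\|y-y'\|\ge|v-v'|/\sqrt n\ge|v|/(2\sqrt n)\ge2\alpha|v|$.

**The problems.** Apply Lemma 3 to either chain of Lemma 2. Let $d_0$ be the dimension of the parameter space, and put
$$d=\lceil M^5d_0/\gamma^2\rceil\le M^C .$$
Regard the parameter space as a subspace of $\mathbb R^d$, with orthogonal projection $\Pi$.

For $Q\in O(d)$, define a problem as follows. With probability $1-r/n$ an example is *blank* and has zero loss. Otherwise it is a uniform index $j\in[N]$ and has loss $\ell_j(\Pi Q^T\theta)/(2C_0)$.

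The losses are $\frac12$-Lipschitz and $\beta$-smooth. The population risk is
$$F(\theta)=\frac r{2C_0n}\,f\big(s(\Pi Q^T\theta)\big),$$
so $(\mathcal A)$ holds and the problem is of the required type. The rank of the gradient matrix never exceeds the number $m$ of nonblank examples, and $\mathbb Em=r$.

By Chebyshev's inequality, $\mathbb P(m\le3)\le r/(r-3)^2<1/10$. Two nonblank examples coincide with probability at most $M^{-2}$. Fix a sample outside these two events, and let $S$ be its set of indices. Fix the internal randomness of the algorithm, and draw $Q$ from Haar measure.

**An ideal oracle.** Consider an oracle that uses formula (7) for the nonblank examples at every point, inside the tube or not. Put
$$\bar t=e_1+\frac1m\mathbb 1_S-\frac1N\mathbb 1,\qquad\xi_j=\mathsf e_j-\frac1m\mathbb 1_S,$$
so that $e_1+\tau_j=\bar t+\xi_j$. Define
$$U=\operatorname{span}\{\bar t,u_1^S,\dots,u_K^S\},\qquad V=\operatorname{span}\{\xi_j:j\in S\}.$$
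The space $V$ consists of the vectors of $X$ that are supported on $S$ and have zero sum. It has dimension $m-1$ and is orthogonal to $U$.

Let $\bar\ell(q)=g(A_S\Pi q)-h\langle\bar t,q\rangle$, which depends only on the projection of $q$ onto $U$. Before scaling and rotation, the ideal losses are $\bar\ell-h\langle\xi_j,\cdot\rangle$. We have $\sum_j\xi_j=0$, and $\sum_j\xi_j\xi_j^T$ is the orthogonal projection $P_V$. So the ideal losses sum to $m\bar\ell$, and the outer products of their gradients sum to
$$m\nabla\bar\ell\,\nabla\bar\ell^T+h^2P_V .$$

Consequently the ideal oracle is unchanged when $Q$ is replaced by $QO$, for any $O$ in the group
$$\mathcal G=\{I_U\}\times O(V)\times O\big((U\oplus V)^\perp\big).$$

**The ideal run stays in the tube.** Let $\theta(Q)$ be one of the points chosen in the ideal run, and put $q=Q^T\theta(Q)$. We have $\theta(QO)=\theta(Q)$ for $O\in\mathcal G$. By Haar invariance, the law of $q$ is therefore $\mathcal G$-invariant.

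Write $q=q_U+q_V+q_\perp$. Given $q_U$ and the norms of the other two components, those components are uniform on their spheres.

First, $\mathbb E\|\Pi q_\perp\|^2\le M^2d_0/d$. Markov's inequality gives
$$\mathbb P(\|\Pi q_\perp\|\ge\gamma)\le M^{-3}. \tag{10}$$

Next write $q_U=v\bar t+\sum_kw_ku_k^S$. Then
$$q_U+q_V=ve_1+\sum_{j\in S}y_j\tau_j+\sum_kw_ku_k^S,\qquad y_j=\frac vm+(q_V)_j,$$
and $\sum_jy_j=v$. The $X$-component of $\bar t$ has squared norm $1/m-1/N\ge1/(2m)$. Hence $|v|\le\sqrt{2m}\,M\le1/\alpha$.

It remains to check the second condition in (9). It holds automatically if $v=0$ or $q_V=0$. Otherwise $(q_V)_j$ is conditionally a multiple of one coordinate of a uniform point on the sphere in $\mathbb R^{m-1}$. Since $m\ge4$, its density is symmetric and nonincreasing on $(0,\infty)$. Such a density is at most $1/(2|u|)$ at $u$.

The condition fails only if $(q_V)_j$ falls in an interval of length $8\alpha|v|$ centered at $-v/m$. On this interval $|u|\ge|v|/(2m)$. Thus
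$$\mathbb P\big(|y_j|<4\alpha|v|\big)\le8\alpha m. \tag{11}$$

Outside the events in (10) and (11), the point $q_U+q_V$ belongs to the core and $\Pi q\in\mathcal T_S$. By a union bound, this holds for all points of the ideal run except with probability
$$M(M^{-3}+8\alpha n^2)\le2M^{-2}.$$

**The real run.** The tube is open, so the real and ideal oracles agree on it by (7). By induction on the queries, the two runs coincide on the event just described. Lemma 2 then bounds the error of the output from below by $c(r/n)K^{-2}$ for the convex chain, and by $c(r/n)^2K^{-1}$ for the nonconvex chain.

The total failure probability is at most $1/10+3M^{-2}<1/4$. This probability is an average over $Q$, so some fixed $Q$ satisfies the same bound. ∎

### A.5 Proof of Corollary 1

If $r(n)/n$ is bounded below along a subsequence, apply Theorem 2 with $\beta=M(n)$ along that subsequence.

If $r(n)=o(n)$, run Gaussian MSGD with $b=1$ as in Theorem 1, and output $0$ if an iterate leaves the ball of radius $n$. Since $T\le\sqrt n$, this algorithm has budget $n$ for large $n$. Section A.1 gives $\mathbb E\|\theta_t\|^2\le6$, so an exit has probability at most $6T/n^2$. As $\operatorname{err}(0)\le\frac12$, the expected error tends to zero uniformly. ∎

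### A.6 Proof of Proposition 1

Let $k=\lfloor\log n/(16\log\beta)\rfloor$. Starting from $x_{-1}=x_0=0$, run $k$ steps of
$$y_t=x_t+\mu_t(x_t-x_{t-1}),\qquad x_{t+1}=y_t-\nabla L(y_t).$$
For convex problems, use the momentum coefficients $\mu_t\in[0,1]$ of Beck & Teboulle (2009) and output $x_k$. For nonconvex problems, use $\mu_t=0$ and output a uniform choice among $x_0,\dots,x_k$.

Since $\|\nabla L(y)\|\le\|y\|+3$, all points have norm at most $3\cdot6^k\le n$. So the budget is at most $n$.

Let $\bar x_t,\bar y_t$ be the deterministic iterates obtained with $F$ in place of $L$. In the convex case their output has error at most $2/(k+1)^2$ (Beck & Teboulle, 2009, Theorem 4.4). In the nonconvex case the descent inequality bounds the expected error by $2/(k+1)$.

Put $\varepsilon_t=\max_{j\le t}(\mathbb E\|x_j-\bar x_j\|^2)^{1/2}$. At the deterministic point $\bar y_t$, we have $\mathbb E\|\nabla L-\nabla F\|^2\le1/n$. Therefore
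$$\varepsilon_{t+1}\le3(1+\beta)\varepsilon_t+n^{-1/2},\qquad\text{so}\qquad\varepsilon_k\le\beta^{4k}n^{-1/2}\le n^{-1/4}.$$
In both cases, smoothness of $F$ gives $\operatorname{err}(x)\le2\operatorname{err}(\bar x)+2\|x-\bar x\|^2$. The claimed bounds follow. ∎

### A.7 Proof of Theorem 3

Take $K=2$, $N=M^4$ and $X=\mathbb R^2$. Let $\mathcal S$ consist of the subsets of $[N]$ of size $n$, with codes as in Section A.4.

Choose tags of zero sum in the unit ball so that the averages $\bar\tau_S=\frac1n\sum_{j\in S}\tau_j$ are pairwise linearly independent. A generic choice works. Indeed, since $N>2n$, distinct indicators $\mathbb 1_S$ define nonproportional linear forms on the zero-sum subspace. Each determinant $\det(\bar\tau_S,\bar\tau_{S'})$ is thus a nonzero polynomial in the tags.

Choose $\alpha=1/\beta\le\frac12$ smaller than all the numbers $\operatorname{dist}(\bar\tau_S,\mathbb R\bar\tau_{S'})$, for $S\ne S'$, and $\|\bar\tau_S\|/M$. Then the sets
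$$X_S=\{(v,v\bar\tau_S):|v|\le1/\alpha\}$$
satisfy (5). Apply Lemma 3 and embed the losses as in Section A.4, without blank examples. By property 3, the problem has rank 4.

On a sample with distinct indices, the ideal training loss is proportional to $g(A_S\Pi q)-h\langle\bar t,q\rangle$, where $\bar t=e_1+\bar\tau_S$. The ideal mean-only oracle is therefore invariant under all orthogonal maps that fix $U=\operatorname{span}\{\bar t,u_1^S,u_2^S\}$ pointwise.

For each chosen point, $q_U=v\bar t+\sum_kw_ku^S_k$ belongs to the core, because $|v|\le M/\|\bar\tau_S\|\le1/\alpha$. Estimate (10) holds with $V=\{0\}$. So, except with probability $2M^{-2}$, the indices are distinct and the real run stays in the tube. Lemma 2 with $K=2$, followed by averaging over $Q$, completes the proof. ∎

### A.8 Proof of Theorem 4

Use the problem of Section A.4 with $r=n$ and $Q=I$. Except with probability $M^{-2}$, the examples are distinct. Let $S$ be their set, and define
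$$y(t)=\frac h{2C_0}\sum_{k<t}a_{t,k}\mathcal W_k,\qquad v(t)=\mathbb 1^Ty(t),\qquad a_t^*=\frac h{2C_0}\max_{k<t}|a_{t,k}|.$$
If $\theta_0,\dots,\theta_{t-1}\in\mathcal T_S$, then (7) gives
$$\theta_t\in v(t)e_1+\sum_iy_i(t)\tau_{z_i}+\operatorname{span}\{u_1^S,\dots,u^S_K\}. \tag{12}$$
If $t=0$ or $a_t^*=0$, then $\theta_t=0$, which lies in the core. Consider the remaining $t\le M$.

By Markov's inequality, except with probability $1/M$, we have $|\mathbb 1^T\mathcal W_k|\le M^3$ for all $k<M$. In that case $|v(t)|\le M^4a^*_t$.

Condition on all sampling vectors except one with the largest coefficient. This shows that $y_i(t)$ has density at most $M/a_t^*$. Hence
$$\mathbb P\big(|y_i(t)|<4\alpha M^4a_t^*\big)\le8\alpha M^5 .$$
A union bound over $i$ and $t$ costs at most $8\alpha M^7\le8M^{-5}$. So, with probability at least $3/4$, the examples are distinct and the second condition in (9) holds for all $t\le M$.

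If (12) holds and $\|\theta_t\|\le M$, then the $X$-component of $\theta_t$ gives $\|y(t)\|\le2M$. Thus $|v(t)|\le2\sqrt n\,M\le1/\alpha$, which is the first condition in (9).

By induction, every iterate up to time $M$ lies in the core until the first exit from the ball. Lemma 2 gives the two bounds. ∎
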